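# Optimality of the Factor $f$ for Weighted Set Cover in CONGEST

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a polynomial lower bound for the distributed approximation of minimum weight vertex cover in hypergraphs of rank $f$, that is, of weighted set cover with frequency $f$. For all constants $f\ge2$ and $\varepsilon\in(0,1]$ there is a $\delta>0$ such that every randomized $(f-\varepsilon)$-approximation algorithm needs $n^\delta$ CONGEST rounds, for infinitely many $n$. The bound is unconditional, and the hard instances have constant diameter and integer weights $O(n)$. Since the factor $f$ is attainable in $O(\log n)$ rounds, this locates the threshold exactly.

More generally, no algorithm with subpolynomial running time beats the integrality gap of a fixed hypergraph $H$ by a constant, even when it is given a homomorphism from its input to $H$. For $f$-partite hypergraphs this gives the factor $f/2$. The proof needs vertex weights, and the exponent $\delta$ is not explicit.

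## 1 Introduction

A vertex cover of a hypergraph $G=(V,E)$ is a set of vertices that meets every hyperedge. The Minimum Weight Hypergraph Vertex Cover problem (MWHVC) asks for a cover of least total weight. The rank $f$ is the largest size of a hyperedge. We write $n=|V|$ and denote the maximum degree by $\Delta$.

We use the distributed model of Ben-Basat, Even, Kawarabayashi and Schwartzman [BEKS18]. Every vertex and every hyperedge is a processor, and every incidence is a link. In CONGEST, a link carries $O(\log n)$ bits per round and local computation is free.

For constant $f$ and $\varepsilon$, the algorithm of [BEKS18] finds an $(f+\varepsilon)$-approximation in $O(\log\Delta/\log\log\Delta)$ rounds, which matches the lower bound of [KMW16]. Its successor reaches the factor $f$ in $O(f\log n)$ rounds [BEKS19]. These results leave open whether a somewhat slower algorithm can achieve a better factor.

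Sequentially, the factor $f-1-\varepsilon$ is NP-hard [DGKR05], and $f-\varepsilon$ is Unique-Games-hard [KR08]. Recent NP-hardness proofs for $f-\varepsilon$ include [Ope26] for $f=2$ and [KM26] for $f\ge4$. Such results do not constrain processors with free computation. Indeed, with unbounded messages, a $(1+\varepsilon)$-approximation takes polylogarithmic time [GKM17].

In CONGEST, exact vertex cover needs $\tilde\Omega(n^2)$ rounds [CKP17], while a $(1+\varepsilon)$-approximation in unweighted graphs takes $O(n\log n/\varepsilon)$ rounds [Cen26]. For constant factors below 2, the strongest published lower bound we know is $\Omega(\log n)$ [PR07, GS14]. Polynomial lower bounds are known for approximating other problems, such as independent set and distance-2 dominating set [BCD+19, EGK20].

In this paper we show that, for every constant $f\ge 2$, **every constant factor below $f$ requires $n^{\Omega(1)}$ rounds** on weighted instances (Corollary 4.10). Thus the factor of [BEKS18, BEKS19] cannot be lowered below $f$ by a constant, even with randomness and $n^{o(1)}$ rounds.

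This follows from a more general statement about the linear program behind those algorithms. Every integrality gap instance $H$ yields a polynomial lower bound on inputs that map homomorphically to $H$ (Theorem 4.9). On networks of logarithmic diameter, the resulting threshold is exact for every class of inputs defined by such a homomorphism (Appendix C). We make no claim about unweighted instances.

### 1.1 Tools and techniques

A gap reduction across a single cut cannot go beyond the factor 2. The players can publish the crossing hyperedges and cover them optimally, while each player optimally covers its internal hyperedges. This gives a 2-approximation for the communication cost of $O(1)$ rounds (compare [BCD+19]).

We therefore plant $L$ instances of multiparty set disjointness, called *levels*, of rapidly growing sizes. Each level has its own cut, which is much smaller than the instance. A fast algorithm cannot notice when one level is switched from intersecting to disjoint. Switching all the levels, one at a time, multiplies the optimum by almost the integrality gap.

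The vertices are Boolean functions of a few bits of probabilistically checkable proofs. They are sampled from a sum of random tables, where each table belongs to a level. A cover that is too light yields short lists of local assignments. The *depth* of such an assignment is the number of levels needed to predict it. The proofs bound the depth from below, and the hyperedges across the cuts bound it from above. However, deleting a summand barely changes the lists, so the depth can be guessed even when one of the sampled levels is hidden. We sample the levels from a distribution that makes this unlikely.

Several ingredients are borrowed. Codes and multiparty disjointness are used for CONGEST lower bounds in [BCD+19, EGK20], and layered PCPs come from [DGKR05]. The inner construction consists of a sum of random tables, one game per pair of summands, and a Lipschitz function extracted from the cover. To the best of our recollection it follows the reduction of [Ope26]; we claim no credit for it and use no statement from that paper. Claim 4.4 is the hypercontractive argument of Austin [Aus16]. The iterated limits in Appendix B are in the spirit of Kalton [Kal07]. The Unique Games analogue of Theorem 4.9 is due to Kumar et al. [KMTV11]. Our contribution is the system of nested cuts and the depth argument.

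## 2 Problem Formulation

MWHVC is the following problem.

> **Input:** A hypergraph $G=(V,E)$ and weights $w:V\to\mathbb R_{\ge0}$.
>
> **Output:** A set $C\subseteq V$ that meets every hyperedge.
>
> **Objective:** Minimize $w(C)$.

Let $\mathrm{opt}(G)$ be the optimum. A *fractional cover* is a function $x:V\to[0,1]$ with $\sum_{v\in e}x(v)\ge1$ for all $e\in E$. Let $\mathrm{lp}(G)$ be the least value of $\sum_v w(v)x(v)$ over fractional covers. When $\mathrm{lp}(G)>0$, put $\mathrm{gap}(G)=\mathrm{opt}(G)/\mathrm{lp}(G)$.

For a hypergraph $H=(V_H,E_H)$, an *$H$-coloring* of $G$ is a map $V\to V_H$ that sends each hyperedge bijectively onto a hyperedge of $H$.

Distributed instances have polynomially bounded positive integer weights. Processors have identifiers and shared randomness, and they may know $n$, $|E|$, $\Delta$ and the largest weight. Each vertex knows its weight and its color, and must output whether it belongs to $C$.

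## 3 Lower Bound Construction for MWHVC

Fix a connected weighted hypergraph $H$ of rank $f$, with weights $w_H$ summing to 1. Fix a factor $1\le\alpha<\mathrm{gap}(H)$ and an optimal fractional cover $x$ of $H$. The external results we use are stated in Appendix A.

### 3.1 Parameters

We need a distribution on increasing tuples $\tau=(\tau_1,\dots,\tau_g)$ in $[L]$. Put $\tau_0=0$. Let $\Gamma$ map $(g-1)$-subsets of $[L]$ to sets of integers. We say that $\Gamma$ *guesses* $\tau$ if some integer $d\in[\tau_1,\tau_g]$ satisfies
$$d\in\Gamma(\tau\setminus\tau_u)\quad\text{for every $u\in[g]$ with }\tau_{u-1}<d .$$
The following lemma is proved in Appendix B.

**Lemma 3.1.** *For all $g$, $K$ and $\eta>0$ there are an integer $L$ and a distribution $\pi$ on increasing $g$-tuples in $[L]$ with the following property. Every $\Gamma$ whose values have size at most $K$ guesses $\tau\sim\pi$ with probability at most $\eta$.*

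The constants are chosen in the following order.

- Choose $\eta>0$ with $\alpha(\mathrm{lp}(H)+2\eta)<(1-3\eta)\,\mathrm{opt}(H)$.
- For $v\in V_H$, let $Q_v\subseteq\mathbb C$ be a closed sector with apex $0$ and angle $2\pi x(v)$. Choose $\gamma\in(0,1)$ such that, for all $v$ and all large $k$, a sum $W_k$ of $k$ independent uniform points of the unit circle satisfies
$$\Pr\big[\operatorname{dist}(W_k,Q_v)\le\gamma\sqrt k\,\big]\le x(v)+\eta. \tag{1}$$
This is possible because $W_k/\sqrt k$ converges in distribution to a rotation-invariant Gaussian.
- Put
$$h=\Big\lceil\frac{2f^2}{\eta^2}\Big\rceil,\quad \kappa=\frac{\eta^2\gamma^2}{2f^2},\quad s=\frac\kappa4,\quad \beta=1+e^{-2s},\quad \zeta=\Big(\frac\kappa8\Big)^{1/(2-\beta)},\quad R=\frac4{s\zeta^2}.$$
- Choose $k$ large enough for (1) and for
$$\frac{\kappa k}{8}\Big(\frac{\kappa k}{4R}-1\Big)>kR^2. \tag{2}$$
Put $\rho=\gamma\sqrt k$ and $g=k+fh$.
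- Take $L$ and $\pi$ from Lemma 3.1 with $K=|V_H|\,k^2g^{k+1}\cdot4/\zeta^2$.
- The number of players $t$ and the number of repetitions $r$ are constants fixed in the proof of Lemma 4.7.
- Put $b=k^2Lr(q+1)$. Here $q$, and $\chi$ below, are absolute integer constants defined in Section 3.3.

The only growing parameter is an integer $M$. Put $M_0=M$, $M_j=M_{j-1}^{\chi bf+2}$ and $U_j=(t+1)M_j$.

### 3.2 Input

For every *level* $j\in[L]$ and *player* $a\in[t]$, the construction receives a set $A_{j,a}\subseteq[U_j]$ of size $M_j$. Level $j$ is *disjoint* if its $t$ sets are pairwise disjoint. It is *intersecting* if one element lies in all $t$ sets and they are otherwise disjoint.

### 3.3 Variables and Tests

For each level $j$, fix a code $\mathrm{enc}_j:[U_j]\to\{0,1\}^{N_j}$ with relative distance at least $1/4$ and $N_j=O(\log U_j)$. The level has a string $z_j$ of $N_j$ *public* Boolean variables.

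Each player $a$ also has *private* variables at level $j$. They consist of a string $z_{j,a}$ of length $N_j$ and the auxiliary variables of a PCP of proximity (Fact A.1) for the statement $z_{j,a}\in\mathrm{enc}_j(A_{j,a})$. This statement has a circuit of size $O(U_j\log U_j)$. After padding, the player has exactly $U_j^\chi$ private variables at this level.

A *test* of player $a$ at level $j$ and coordinate $i$ is the conjunction of $z_j(i)=z_{j,a}(i)$ with one constraint of this PCP. It reads one public variable and $q$ private variables, counted with multiplicity.

A *trial* at level $j$ is the following experiment.

1. Pick a uniform $i\in[N_j]$.
2. For each player $a$, pick a uniform test $\phi_a$ at coordinate $i$.
3. *Mark* a uniformly random one of the $1+tq$ variables that these tests read.

### 3.4 Notation

- A *site* is a vector $c\in[t]^L$. It selects one player at each level.
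- For $0\le m\le L$, let $\Xi_m(c)$ be the set of assignments to all the variables that satisfy every test of player $c_j$ at level $j$, for all $j\le m$. It depends only on $c_1,\dots,c_m$.
- A variable is *available in layer* $\ell\in\{0,\dots,L\}$ if it is public (at any level), or if it is private at a level $j\le\ell$.

### 3.5 Communication Network

The network is the incidence graph of the following hypergraph $G$.

**Vertices.** A vertex is a tuple $(v,c,\ell,X)$, where $v\in V_H$ is its color, $c$ is a site, and $\ell\in\{0,\dots,L\}$ is its layer. The last entry $X$ is a Boolean function of at most $b$ variables, all available in layer $\ell$.

**Hyperedges.** Let $e\in E_H$, and take one vertex of each color in $e$. These vertices form a hyperedge if there are a site $c$ and an $m\in\{0,\dots,L\}$ such that:

1. all their layers are at most $m$;
2. all their sites agree with $c$ in the first $m$ coordinates;
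3. on every $\xi\in\Xi_m(c)$, at least one of their functions equals 1.

The hypergraph $G$ is $H$-colored. To bound its diameter, call a vertex with $\ell=0$ and $X\equiv1$ a hub. Every vertex shares a hyperedge with a hub at its own site. Hubs whose colors are adjacent in $H$ share a hyperedge, whatever their sites. Since $H$ is connected, the diameter is $O(|V_H|)$.

### 3.6 Vertex Weights

We call the elements of $[k]$ *positions*. A *seed* consists of $r$ independent trials for each pair of positions $p<p'$ and each level. Let $Z_{pp'}$ be the set of public variables marked in the trials of this pair, over all levels.

Given a site $c$ and a seed, the *window* $S_p(\ell)$ is a set of variables. Each trial of each pair containing $p$ contributes to it according to the level $j$ of the trial.

- If $j>\ell$, the trial contributes its marked variable, provided that it is public.
- If $j\le\ell$ and $p$ is the smaller position of the pair, the trial contributes its marked variable, provided that it is public or belongs to player $c_j$.
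- If $j\le\ell$ and $p$ is the larger position, the trial contributes all the variables of $\phi_{c_j}$.

All windows of $p$ and of $p'$ contain $Z_{pp'}$. The window $S_p(\ell)$ depends on $c$ only through $c_1,\dots,c_\ell$.

A *layout* is a partial map $\sigma$ from $[k]$ to $[L]$. We write $\sigma-u$ for $\sigma$ with position $u$ deleted. A *label* at position $p$ is an assignment $\lambda$ to $S_p(\sigma(p))$. Let $\theta$ consist of one angle $\theta_{p,\lambda}\in\mathbb R/2\pi\mathbb Z$ for each $p\in\operatorname{dom}\sigma$ and each label $\lambda$ at $p$. For an assignment $\xi$ to all the variables, define
$$F_{\sigma,\theta}(\xi)=\sum_{p\in\operatorname{dom}\sigma}\exp\big(\mathbf i\,\theta_{p,\;\xi|S_p(\sigma(p))}\big).$$

Draw independently a uniform site $c$, a seed, and $\tau\sim\pi$. Let $\sigma(p)=\tau_p$ for $p\in[k]$, and draw $\theta$ uniformly. The *sampled vertex* of color $v$ is $(v,c,\tau_k,X)$, where
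$$X(\xi)=1\iff\operatorname{dist}(F_{\sigma,\theta}(\xi),Q_v)\le\rho .$$
The remaining $fh$ entries of $\tau$ are called *cutoffs*. They are used only in the analysis.

The *mass* $\mu$ of a vertex of color $v$ is $w_H(v)$ times the probability that it is sampled. Its weight is $1+\lfloor n\mu/\eta\rfloor$. Hence every vertex set $C$ satisfies
$$\tfrac n\eta\,\mu(C)\le w(C)\le\tfrac n\eta\,(\mu(C)+\eta). \tag{3}$$
The weights at site $c$ depend only on the sets $A_{j,c_j}$, $j\in[L]$.

## 4 Construction Analysis

### 4.1 Approximation Ratio

We first show that intersecting inputs admit a light cover.

**Claim 4.1.** *If all levels are intersecting, then $G$ has a cover of mass at most $\mathrm{lp}(H)+\eta$.*

*Proof.* Encoding the common element of each level gives an assignment $\xi^*$ that satisfies all tests of all players. It lies in every $\Xi_m(c)$, so the vertices with $X(\xi^*)=1$ form a cover. For a fixed site, seed and $\tau$, the value $F_{\sigma,\theta}(\xi^*)$ is distributed as $W_k$. The bound follows from (1). ∎

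In the rest of Section 4.1, all levels are disjoint and $C$ is a fixed cover of $G$.

#### 4.1.1 Margins and Lists

Fix a site $c$ and a seed. We turn $C$ into a family of Lipschitz functions of $\theta$.

**Definition 4.2.** For a color $v$, an $m\in[L]$ and a layout $\sigma$, the *margin* is
$$D_{v,m,\sigma}(\theta)=\min\Big\{\rho,\ \max_X\ \min_{\xi\in\Xi_m(c):\,X(\xi)=0}\operatorname{dist}(F_{\sigma,\theta}(\xi),Q_v)\Big\}.$$
Here $X$ ranges over the functions of the vertices outside $C$ that have color $v$, layer at most $m$, and a site agreeing with $c$ in the first $m$ coordinates. An empty maximum is $0$, and an empty minimum is $\infty$.

**Claim 4.3.**

1. *If $F_{\sigma,\theta}$ and $F_{\sigma',\theta'}$ differ by at most $\omega$ everywhere on $\Xi_m(c)$, then $|D_{v,m,\sigma}(\theta)-D_{v,m,\sigma'}(\theta')|\le\omega$.*
2. *For all $m$ and $\sigma$, every $e\in E_H$ contains a color $v$ with $\Pr_\theta[D_{v,m,\sigma}=0]\ge1/f$.*

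*Proof.* Part 1 holds because maxima and minima preserve the Lipschitz constant.

For part 2, recall that $\sum_{v\in e}x(v)\ge1$. Hence there are angles $\psi_v$ such that the sectors $e^{-\mathbf i\psi_v}Q_v$, $v\in e$, cover $\mathbb C$. Adding $\psi_v$ to all coordinates of $\theta$ multiplies $F_{\sigma,\theta}$ by $e^{\mathbf i\psi_v}$.

Suppose that $D_{v,m,\sigma}(\theta+\psi_v)>0$ for all $v\in e$. Then each $v\in e$ has a vertex outside $C$, as in Definition 4.2, whose function equals 1 on every $\xi\in\Xi_m(c)$ with $F_{\sigma,\theta}(\xi)\in e^{-\mathbf i\psi_v}Q_v$. These vertices form an uncovered hyperedge, a contradiction. So for every $\theta$, one of these at most $f$ margins vanishes. Shifts preserve the uniform measure, and part 2 follows. ∎

Let $P_s$ be the heat operator on the torus. It multiplies the Fourier coefficient at frequency $\nu$ by $e^{-s|\nu|^2}$. For a coordinate $i=(p,\lambda)$, define the seminorm $\mathrm{Inf}_i(\Phi)=\|\partial_iP_s\Phi\|_2$. By Parseval's identity,
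$$\sum_i\mathrm{Inf}_i(\Phi)^2=\sum_\nu|\nu|^2e^{-2s|\nu|^2}|\hat\Phi(\nu)|^2\le\|\Phi\|_2^2/s. \tag{4}$$
For margins we have a further bound at each position.

**Claim 4.4.** *Every margin $D$ satisfies $\|\nabla D\|_2^2\le k$, and $\sum_\lambda\mathrm{Inf}_{p,\lambda}(D)^\beta\le1$ for each position $p$.*

*Proof.* Changing every angle of position $p$ by at most $\omega$ changes $F$ by at most $\omega$. By Claim 4.3, $\sum_\lambda|\partial_{p,\lambda}D|\le1$ almost everywhere. This gives the first bound. By Fact A.3,
$$\mathrm{Inf}_i(D)^\beta\le\mathbb E|\partial_iD|^\beta\le\mathbb E|\partial_iD|.$$
Summing over $\lambda$ gives the second bound. ∎

Define the *list*
$$\Lambda(v,m,\sigma,p)=\{\lambda:\mathrm{Inf}_{p,\lambda}(D_{v,m,\sigma})\ge\zeta/2\},$$
and let it be empty if $p\notin\operatorname{dom}\sigma$. By Claim 4.4, each list has at most $4/\zeta^2$ labels.

#### 4.1.2 Deficient Tuples

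Keep the site and the seed fixed. Given $\tau$, let $I_v$ be the event, over $\theta$, that the sampled vertex of color $v$ is outside $C$. Call $\tau$ *deficient* if some $e\in E_H$ has $\Pr[I_v]\ge\eta$ for all $v\in e$.

A deficient tuple yields two consistent labels, at least one of which survives the deletion of any position.

**Lemma 4.5.** *Let $\tau$ be deficient, with layout $\sigma$. There are a color $v$, cutoffs $m<m'$, positions $p<p'$, and labels $\lambda$ at $p$ and $\lambda'$ at $p'$, such that:*

1. *$\lambda$ and $\lambda'$ have a common extension in $\Xi_{m'}(c)$;*
2. *$\lambda\in\Lambda(v,m,\sigma,p)\cap\Lambda(v,m',\sigma,p)$;*
3. *for every $u\in[k]$, we have $\lambda\in\Lambda(v,m',\sigma-u,p)$ or $\lambda'\in\Lambda(v,m',\sigma-u,p')$.*

*Proof.* **Two correlated margins.** Let $e$ witness the deficiency. By Claim 4.3, there are a color $v\in e$ and $h$ cutoffs $m$ with $\mathbb E D_{v,m,\sigma}\le\rho(1-1/f)$. On $I_v$, the sampled vertex itself shows that $D_{v,m,\sigma}=\rho$. Hence each of these $h$ margins has covariance at least $\eta\rho/f$ with the indicator of $I_v$.

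By Cauchy–Schwarz, their sum has variance at least $(h\eta\rho/f)^2$. The individual variances contribute at most $h\rho^2$, which is at most half of this bound. So there are cutoffs $m<m'$ for which $D=D_{v,m,\sigma}$ and $D'=D_{v,m',\sigma}$ satisfy
$$\operatorname{Cov}(D,D')\ge\frac{\eta^2\rho^2}{2f^2}=\kappa k .$$

**Common labels.** Every frequency $\nu\ne0$ satisfies $1\le2s|\nu|^2+|\nu|^2e^{-2s|\nu|^2}$. Multiply by $|\hat D(\nu)||\hat D'(\nu)|$, sum over $\nu$, and apply Cauchy–Schwarz and Claim 4.4. This gives
$$\kappa k\le2sk+\sum_i\mathrm{Inf}_i(D)\,\mathrm{Inf}_i(D').$$
The last sum is therefore at least $\kappa k/2$.

Call $p$ *good* if some label $\lambda_p$ at $p$ has influence at least $\zeta$ in both $D$ and $D'$, and fix such a label. By Claim 4.4, each position contributes at most 1 to the sum. If $\min(y,y')<\zeta$, then $yy'\le\zeta^{2-\beta}\max(y,y')^\beta$. Hence a position that is not good contributes at most $2\zeta^{2-\beta}=\kappa/4$. It follows that at least $\kappa k/4$ positions are good.

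**Consistent pairs.** Call two good positions *consistent* if their labels have a common extension in $\Xi_{m'}(c)$. Let $P$ be a set of good positions containing no consistent pair. Setting the angles $\theta_{p,\lambda_p}$, $p\in P$, to zero alters at most one summand of $F(\xi)$ for each $\xi\in\Xi_{m'}(c)$. So $D'$ is uniformly within 2 of a function that ignores these angles. Applying (4) to the difference gives $|P|\zeta^2\le4/s$, that is, $|P|\le R$. By Turán's theorem and (2), there are more than $kR^2$ consistent pairs.

**Deletions.** Say that $u\in[k]$ *disturbs* a good position $p$ if $\lambda_p\notin\Lambda(v,m',\sigma-u,p)$. The function $D'-D_{v,m',\sigma-u}$ is bounded by 1 in absolute value. Its influence at $(p,\lambda_p)$ exceeds $\zeta/2$ whenever $u$ disturbs $p$. By (4), each $u$ disturbs at most $R$ positions.

Thus at most $kR^2$ pairs have both members disturbed by the same $u$. Any other consistent pair satisfies the lemma. ∎

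#### 4.1.3 Depth

For players $a\ne a'$ and a level $j$, consider the following two-prover game. The referee draws a trial.

- The first prover receives $\phi_a$ and $\phi_{a'}$, and returns a separate assignment to the variables of each.
- The second prover receives the marked variable if it is public or belongs to $a$ or $a'$, and receives a blank otherwise. It returns a bit.

The provers win if both tests are satisfied and each assignment containing the second prover's variable agrees with the returned bit.

**Claim 4.6.** *The $r$-fold parallel repetition of this game has value at most $\vartheta^r$, where $\vartheta<1$ depends only on $t$.*

*Proof.* In a single game, a strategy of the second prover is an assignment to the variables. The sets $A_{j,a}$ and $A_{j,a'}$ are disjoint. So for one of the two players, say $a$, the string $z_j$ has relative distance at least $1/8$ from $\mathrm{enc}_j(A_{j,a})$. Then $z_{j,a}$ has relative distance at least $1/16$ from $z_j$ or from $\mathrm{enc}_j(A_{j,a})$.

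In both cases the assignment violates $\phi_a$ with probability at least $1/16$. A satisfying answer of the first prover then differs from it in some variable, and that variable is marked with probability at least $1/(1+tq)$. The value is therefore at most $1-1/(16(1+tq))$. The answers have bounded length, so Fact A.2 applies. ∎

Given the site, the seed and a pair $p<p'$, define the *depth* of an assignment $y$ to $Z_{pp'}$ as follows. It is the least $m$ such that $y$ is the restriction of a label in $\Lambda(v,m,\sigma,p)$, for some color $v$ and some layout $\sigma$ with values in $[m]$. If there is no such $m$, the depth is infinite.

The set of assignments of depth below $j$ is determined by the seed and $c_1,\dots,c_{j-1}$. Its size is at most $|V_H|\,L(L+1)^k\cdot4/\zeta^2$. The next lemma shows that consistent labels cannot have small depth.

**Lemma 4.7.** *For suitable constants $t$ and $r$, the following holds with probability at least $1-\eta$ over the site and the seed. Let $v$ be a color, let $\sigma$ be a layout defined on all of $[k]$, and let $p<p'$ and $m$ satisfy $\sigma(p)\le\sigma(p')\le m$. If*
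$$\lambda\in\Lambda(v,m,\sigma-p',p)\quad\text{and}\quad\lambda'\in\Lambda(v,m,\sigma-p,p')$$
*have a common extension in $\Xi_m(c)$, then $\lambda|Z_{pp'}$ has depth at least $\sigma(p)$.*

*Proof.* Write $j=\sigma(p)$, and let $Y$ be the set of assignments to $Z_{pp'}$ of depth below $j$. Order $Y$ and all lists lexicographically. A violation is specified by $(v,m,\sigma,p,p')$, the indices of $\lambda$ and $\lambda'$ in their lists, and the index of $\lambda|Z_{pp'}$ in $Y$. The number of specifications is bounded by a constant $J$ that does not depend on $t$, $r$ or $M$. Choose $t\ge2J/\eta$, and then choose $r$ with $t^2\vartheta^r\le1$.

Fix a specification. Condition on all coordinates of $c$ except $c_j$, and on all trials except the $r$ level-$j$ trials of the pair $p,p'$. Let $\mathcal E_a$ be the event, over these $r$ trials, that the specified violation occurs when $c_j=a$. Let $\lambda_a$ and $\lambda'_a$ be the specified list entries when $c_j=a$, chosen arbitrarily if a list is too short.

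For $a\ne a'$, we obtain a strategy in the repeated game.

- The windows of $\sigma-p$ depend on the $r$ trials only through the tests of player $c_j$. So the first prover can compute $\lambda'_a$ and $\lambda'_{a'}$. It answers the tests of the two players according to them.
- The windows of $\sigma-p'$ depend on the $r$ trials only through the marked variables that are public or belong to $c_j$. So the second prover can compute $\lambda_a$ and $\lambda_{a'}$. It uses $\lambda_{a'}$ for private variables of $a'$, and $\lambda_a$ for the other variables.

The set $Y$ does not depend on $c_j$. Hence on $\mathcal E_a\cap\mathcal E_{a'}$, the labels $\lambda_a$ and $\lambda_{a'}$ agree on $Z_{pp'}$. On this event, each player's two labels also have a common extension that satisfies that player's level-$j$ tests. The provers then win all $r$ games.

By Claim 4.6, $\Pr[\mathcal E_a\cap\mathcal E_{a'}]\le\vartheta^r$. Inclusion–exclusion gives
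$$\frac1t\sum_a\Pr[\mathcal E_a]\le\frac{1+t^2\vartheta^r}{t}\le\frac2t .$$
A union bound over the specifications completes the proof. ∎

We can now bound the mass of the cover from below.

**Corollary 4.8.** *If all levels are disjoint, then every cover $C$ has $\mu(C)\ge(1-3\eta)\,\mathrm{opt}(H)$.*

*Proof.* Fix a site and a seed for which the conclusion of Lemma 4.7 holds. For a $(g-1)$-subset $S$ of $[L]$, let $\Gamma(S)$ consist of the finite depths of all restrictions $\lambda|Z_{pp'}$, where $p<p'$ and
$$\lambda\in\Lambda(v,m',\sigma,p)\cup\Lambda(v,m',\sigma,p')$$
for some color $v$, some $m'\in S$ and some layout $\sigma$ with values in $S$. Then $|\Gamma(S)|\le K$, and the map $\Gamma$ does not depend on $\tau$.

We show that $\Gamma$ guesses every deficient $\tau$. Take the objects given by Lemma 4.5, and let $d$ be the depth of $\lambda|Z_{pp'}=\lambda'|Z_{pp'}$. Part 2 gives $d\le m$. Part 1, together with part 3 for $u=p$ and $u=p'$, lets us apply Lemma 4.7 with the cutoff $m'$. Thus $d\ge\tau_p\ge\tau_1$.

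Let $u\in[g]$ satisfy $\tau_{u-1}<d$. Then $\tau_u\ne m'$, because the entry of $\tau$ preceding $m'$ is at least $m\ge d$. Hence $d\in\Gamma(\tau\setminus\tau_u)$, by part 3 if $u\le k$ and by part 2 if $u>k$. So $\Gamma$ guesses $\tau$.

By Lemmas 3.1 and 4.7, the sampled tuple is deficient with probability at most $2\eta$. When it is not deficient, the colors with $\Pr[I_v]<\eta$ form a cover of $H$. Therefore
$$\mu(C)\ge(1-2\eta)(1-\eta)\,\mathrm{opt}(H)\ge(1-3\eta)\,\mathrm{opt}(H).\qquad∎$$

### 4.2 Communication Rounds Analysis

#### 4.2.1 Crossing Hyperedges

There are $O(M_\ell^\chi)$ variables available in layer $\ell$. Hence $O(M_\ell^{\chi b})$ vertices have layer at most $\ell$. In particular, $M\le n\le M^{O(1)}$. The vertex set does not depend on the input sets.

Fix a level $j$, and give player $a$ all the vertices whose site has $c_j=a$. A hyperedge is *crossing* if it contains vertices of different players. By Section 3.5, such a hyperedge must be defined with $m<j$. So its existence does not depend on the level-$j$ sets, and all its vertices have layer below $j$. The number of crossing hyperedges is therefore
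$$O\big(M_{j-1}^{\chi bf}\big)=O(M_j/M^2). \tag{5}$$
Player $a$ can compute its weights and all its other hyperedges from $A_{j,a}$ and the sets of the other levels.

#### 4.2.2 Putting it Together

**Theorem 4.9.** *Let $H$ be a connected weighted hypergraph and let $1\le\alpha<\mathrm{gap}(H)$. There is a $\delta>0$ such that the following holds for infinitely many $n$. Every CONGEST algorithm that outputs an $\alpha$-approximate cover with probability at least $2/3$ on all $H$-colored instances with $n$ vertices needs at least $n^\delta$ rounds. This holds even if the diameter is $O(1)$ and the weights are positive integers bounded by $O(n)$.*

*Proof.* Suppose that the algorithm runs for $T$ rounds. For $0\le j\le L$, draw the levels independently: the first $j$ uniformly among disjoint inputs, and the others uniformly among intersecting inputs. Let $\varphi_j$ be the probability that the algorithm outputs a cover of weight less than $\frac n\eta(1-3\eta)\,\mathrm{opt}(H)$.

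Claim 4.1, inequality (3) and the choice of $\eta$ give $\varphi_0\ge2/3$. Corollary 4.8 and (3) give $\varphi_L=0$. Hence $\varphi_{j-1}-\varphi_j\ge2/(3L)$ for some $j$.

We use this $j$ to solve $t$-party disjointness on $[M_j]$. Each player pads its set to size $M_j$ from its own block of $M_j$ new elements. The players then apply a shared random permutation of $[U_j]$. The result is a uniform disjoint input or a uniform intersecting input for level $j$, according to the original instance. They draw the other levels with shared randomness, disjoint below $j$ and intersecting above $j$.

With $O(\log M)$ bits of communication, the players determine $|E|$, $\Delta$ and the largest weight. They then simulate the algorithm, writing on the blackboard every message sent to or from a crossing hyperedge. At the end they announce:

- the outputs of the vertices in crossing hyperedges;
- whether their other hyperedges are covered;
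- the total weight of their selected vertices.

They accept if the output is a cover of weight below the threshold. By (5), the cost is $O((T+1)M_j\log M/M^2)$ bits.

The acceptance probability is $\varphi_{j-1}$ on every intersecting instance and $\varphi_j$ on every disjoint instance. So $O(L^2)$ independent repetitions solve disjointness with error at most $1/3$. Fact A.4 now gives $T+1=\Omega(M^2/\log M)$. Since $n\le M^{O(1)}$, the theorem follows. ∎

We obtain the announced factors by choosing $H$.

**Corollary 4.10.** *In each of the following cases, with $f$ and $\alpha$ constant, a randomized $\alpha$-approximation of MWHVC requires $n^{\Omega(1)}$ CONGEST rounds for infinitely many $n$:*

1. *$f\ge2$ and $1\le\alpha<f$, on $f$-uniform hypergraphs;*
2. *$f\ge3$ and $1\le\alpha<f/2$, on $f$-partite $f$-uniform hypergraphs with the partition given.*

*Proof.* For part 1, let $H$ be the complete $f$-uniform hypergraph on $N$ vertices with equal weights. Its gap is $f(N-f+1)/N$, which tends to $f$.

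For part 2, there are $f$-partite $f$-uniform hypergraphs whose gaps are arbitrarily close to Lovász's upper bound $f/2$ [AHK96]. Take one with gap above $\alpha$, and let $H$ be a component with the largest gap. An $H$-coloring determines an $f$-partition. ∎

Since $\Delta\le n^f$, these bounds are also polynomial in $\Delta$.

## References

- [AHK96] R. Aharoni, R. Holzman, M. Krivelevich. On a theorem of Lovász on covers in $r$-partite hypergraphs. *Combinatorica*, 1996.
- [Aus16] T. Austin. On the failure of concentration for the $\ell^\infty$-ball. *Israel J. Math.*, 2016.
- [BCD+19] N. Bachrach, K. Censor-Hillel, M. Dory, Y. Efron, D. Leitersdorf, A. Paz. Hardness of distributed optimization. *PODC*, 2019.
- [BEKS18] R. Ben-Basat, G. Even, K. Kawarabayashi, G. Schwartzman. Optimal distributed weighted set cover approximation. arXiv:1808.05809.
- [BEKS19] R. Ben-Basat, G. Even, K. Kawarabayashi, G. Schwartzman. Optimal distributed covering algorithms. *DISC*, 2019.
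- [BGH+06] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.
- [BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- [Cen26] K. Censor-Hillel. A near-linear $(1+\epsilon)$-approximation for MVC in Congest. arXiv:2612.31242.
- [CKP17] K. Censor-Hillel, S. Khoury, A. Paz. Quadratic and near-quadratic lower bounds for the CONGEST model. *DISC*, 2017.
- [DGKR05] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005.
- [Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.
- [EGK20] Y. Efron, O. Grossman, S. Khoury. Beyond Alice and Bob: improved inapproximability for maximum independent set in CONGEST. *PODC*, 2020.
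- [GKM17] M. Ghaffari, F. Kuhn, Y. Maus. On the complexity of local distributed graph problems. *STOC*, 2017.
- [GS14] M. Göös, J. Suomela. No sublogarithmic-time approximation scheme for bipartite vertex cover. *Distributed Computing*, 2014.
- [Kal07] N. Kalton. Coarse and uniform embeddings into reflexive spaces. *Q. J. Math.*, 2007.
- [KM26] Karthik C. S., D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775.
- [KMTV11] A. Kumar, R. Manokaran, M. Tulsiani, N. Vishnoi. On LP-based approximability for strict CSPs. *SODA*, 2011.
- [KMW06] F. Kuhn, T. Moscibroda, R. Wattenhofer. The price of being near-sighted. *SODA*, 2006.
- [KMW16] F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. *J. ACM*, 2016.
- [KR08] S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *JCSS*, 2008.
- [Ope26] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.
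- [PR07] M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theor. Comput. Sci.*, 2007.
- [Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- [Wei80] F. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.*, 1980.

## A External Results

**Fact A.1 (PCPs of proximity [BGH+06, Din07]).** For every Boolean circuit of size $S$ there is a list of constraints on its inputs and on $S^{O(1)}$ auxiliary Boolean variables, each reading $O(1)$ variables, with two properties. Every accepted input has an extension that satisfies all the constraints. If an input has relative distance at least $1/16$ from all accepted inputs, then every extension violates at least half of the constraints.

**Fact A.2 (parallel repetition [Raz98]).** If a two-prover one-round game has value at most $1-\omega$, with $\omega>0$, then its $r$-fold parallel repetition has value at most $\vartheta^r$. Here $\vartheta<1$ depends only on $\omega$ and the answer lengths.

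**Fact A.3 (hypercontractivity [Wei80]).** On a finite product of circles $\mathbb R/2\pi\mathbb Z$ with the uniform probability measure, $\|P_s\Phi\|_2\le\|\Phi\|_{1+e^{-2s}}$. Weissler proves this for one circle, and the inequality tensorizes.

**Fact A.4 (disjointness [BJKS04]).** Suppose that $t$ players hold subsets of $[N]$. The sets are promised either to be pairwise disjoint, or to have one common element and be otherwise disjoint. For fixed $t$, every public-coin blackboard protocol that distinguishes the two cases with error at most $1/3$ uses $\Omega(N)$ bits.

## B Tuples That Are Hard to Guess

*Proof of Lemma 3.1.* Suppose that the lemma fails for every $L\ge g$. We may restrict the values of $\Gamma$ to subsets of $[L]$. By the minimax theorem, for each $L$ there is a random $\Gamma$ that guesses every fixed $\tau$ with probability more than $\eta$.

Let $P_d(\tau)$ be the probability that $d$ witnesses that $\Gamma$ guesses $\tau$. Let $B^u_d(\tau\setminus\tau_u)=\Pr[d\in\Gamma(\tau\setminus\tau_u)]$. Pass to a subsequence of values of $L$ along which these countably many numbers all converge. We obtain numbers in $[0,1]$, defined for all increasing $g$-tuples of positive integers, such that:

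1. $\sum_dP_d(\tau)\ge\eta$, and $P_d(\tau)=0$ for $d<\tau_1$;
2. $P_d(\tau)\le B^u_d(\tau\setminus\tau_u)$ whenever $d>\tau_{u-1}$;
3. $\sum_dB^u_d(\tau\setminus\tau_u)\le K$.

Property 1 survives the limit because only the finitely many terms $d\le\tau_g$ can be nonzero. Property 3 survives by Fatou's lemma.

We show by induction on $g$ that no numbers in $[0,1]$ satisfy properties 1–3. For $g=1$ they give $\eta\le\sum_{d\ge\tau_1}B^1_d(\emptyset)$, and the right side tends to $0$ as $\tau_1\to\infty$.

For $g>1$, let $\tau_g\to\infty$ along a single subsequence on which $P_d$ and $B^u_d$ converge for all $d$, all $u<g$ and all $\tau_1,\dots,\tau_{g-1}$. The limits satisfy properties 2 and 3 for $(g-1)$-tuples. Moreover, $P_d(\tau)$ is at most 1 for $d\le\tau_{g-1}$, and at most $B^g_d(\tau_1,\dots,\tau_{g-1})$ for larger $d$. This bound is summable and does not depend on $\tau_g$. By dominated convergence, the limits also satisfy property 1, contradicting the induction hypothesis. ∎

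## C A Matching Upper Bound

For a fixed hypergraph $H$, let $\alpha_H$ be the supremum of $\mathrm{gap}(G)$ over all weighted $H$-colored hypergraphs $G$. The rounding in the following proof is that of [KMTV11].

**Theorem C.1.** *On $H$-colored instances, every constant factor $1\le\alpha<\alpha_H$ requires $n^{\Omega(1)}$ CONGEST rounds for infinitely many $n$. On connected networks of diameter $\mathrm{diam}$, every constant factor $\alpha>\alpha_H$ is achieved deterministically in $O(\mathrm{diam}+\log n)$ rounds.*

*Proof.* For the lower bound, apply Theorem 4.9 to a connected $H$-colored hypergraph with gap above $\alpha$, and compose the two colorings.

For the upper bound, fix a small constant $\varepsilon>0$. For constant rank, the algorithm of [KMW06] deterministically finds a fractional cover of cost at most $(1+\varepsilon)\,\mathrm{lp}(G)$ in $O(\log\Delta+\log W)$ CONGEST rounds, where $W$ is the largest weight. This is $O(\log n)$ rounds.

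Replace the values below $\varepsilon/f$ by $0$. Divide the others by $1-\varepsilon$, round them up to multiples of $\varepsilon^2/f$, and cap them at 1. The result is a fractional cover of cost $(1+O(\varepsilon))\,\mathrm{lp}(G)$, with values in a fixed finite set.

Let $H^*$ have one vertex for each pair (color, value), weighted by the total weight of the vertices of $G$ with that pair. A set of pairs is a hyperedge of $H^*$ if its colors are distinct and form a hyperedge of $H$, and its values sum to at least 1. Then $H^*$ is $H$-colored, and the values form a fractional cover of it with the same cost. So
$$\mathrm{opt}(H^*)\le\alpha_H(1+O(\varepsilon))\,\mathrm{lp}(G).$$
Every cover of $H^*$ pulls back to a cover of $G$ of the same weight. Since $H^*$ has constant size, its weights can be summed, and an optimal cover announced, over a breadth-first search tree in $O(\mathrm{diam})$ rounds. ∎
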